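# The optimal exponent for estimating almost every analytic or Gevrey variance function from a few replicates

Claude

*Autonomous unpublished manuscript*

**Summary.** Each of $n$ genes is measured a fixed number $m\ge2$ of times, with normal errors whose variance is an unknown function $g$ of the unobserved mean. The means have an unknown density, bounded below on a known compact interval. We study classes in which the $j$th Chebyshev coefficient of $g$ is bounded by a multiple of $j^{-2}\exp(-bj^\gamma)$, where $\frac12<\gamma\le1$. No estimator converges at a power of $n$ uniformly over such a class. We find the best exponent that can be reached at almost every member, when the coefficients are uniformly distributed. Outside a vanishing fraction of the interval, the optimal error is $n^{-r(\gamma)+o(1)}$, where
$$
\frac1{r(\gamma)}=1+\sum_{p\ge2}\left\{\frac{6}{p(p+1)}\right\}^{\gamma}.
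$$
In the analytic case, $\gamma=1$, the exponent is $\frac14$. A moment estimator attains this rate, over the whole interval if $\gamma>\frac34$, and we prove the matching lower bound. If the error distribution is unknown, may depend on the mean and has only bounded fourth moments, the same exponent is attained when $m\gg(\log n)^{1/(2\gamma)}$. No positive exponent is then attainable when $m\ll(\log n)^{1/(2\gamma)}$.

*Keywords:* Deconvolution; Gevrey class; Measurement error; Method of moments; Microarray; Optimal rate; Variance function estimation

## 1. Introduction

Expression experiments measure thousands of genes only a few times each. The sample variance of a single gene is then too unstable for testing, so it is usual to pool genes through a curve that relates the variance to the mean. Nandy *et al.* (2026) review the role of such curves in current genomics.

Wang *et al.* (2009) observed that fitting the curve is a measurement error problem, because the sample mean is a noisy version of its argument. They obtained consistent estimators for two parametric forms, by a permutation version of simulation–extrapolation and by semiparametric projection. The larger question is how well the curve can be learned without a parametric form. Carroll and Wang (2008) extended the permutation method to that setting, but its consistency requires the exact extrapolant, which is unknown. Fan *et al.* (2010) cited the slow convergence of errors-in-variables methods as one reason for using a different model, in which the variance depends on an observed intensity. Their concern agrees with the logarithmic minimax rates for non-parametric regression under normal measurement error (Fan and Truong, 1993).

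The variance problem, however, contains more than a regression. The unobserved pair (mean, variance) lies exactly on the curve, and two replicates give an unbiased estimator of every polynomial in that pair. There are about $d^2/2$ such polynomials of degree at most $d$, whereas a series regression of that degree uses only about $2d$. We determine what the additional moments are worth, for normal errors and for means with a density that is bounded below on a known interval.

- (a) For almost every function in a Gevrey class with decay index $\gamma\in(\frac12,1]$, a moment estimator has error at most $n^{-r(\gamma)+o(1)}$ outside a vanishing fraction of the interval. A confidence set that is valid throughout the class shrinks at this rate at the same functions.
- (b) No estimator has a larger exponent. Thus $r(\gamma)$ is exact, and it depends neither on the noise level nor on the fixed number of replicates.
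- (c) If normality is replaced by a fourth-moment bound, the critical number of replicates has order $(\log n)^{1/(2\gamma)}$.

Several ingredients have antecedents. Unbiased estimation of functions of a normal mean is treated by Stefanski (1989), and projection of noisy moments onto a model by Wu and Yang (2020). González-Sanz *et al.* (2025) used debiased moments to recover algebraic sets of fixed degree at nearly parametric rates. Marx *et al.* (2021) recovered the graph of a function from its moments, with error polynomial in $1/d$. In complex analysis, Coman *et al.* (2005) showed that graphs of Gevrey order less than 2, which corresponds to $\gamma>\frac12$, are pluripolar. None of these results gives the exponent here. Our main tool is a pair of matching estimates for the singular values of the map that restricts polynomials to a thin band around a typical curve. One of them adapts the sliding argument that is used for generic initial ideals (Eisenbud (1995), chapter 15).

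Section 2 describes the model and shows why two standard formulations give no positive exponent. Section 3 presents the estimator, Section 4 its optimality and Section 5 the results for non-normal errors. Section 6 contains a discussion. All proofs are in Appendix A.

## 2. The model

We observe
$$
Y_{i,j}=X_i+g^{1/2}(X_i)\,\varepsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}
$$
The $\varepsilon_{i,j}$ are independent standard normal variables, independent of the $X_i$. The $X_i$ are a sample from an unknown distribution $\eta$ on a known interval, which we rescale to $[-1,1]$. We assume that $\eta$ belongs to the set $\mathcal E$ of probability measures with $\eta(dx)\ge c_0\,dx$, where $0<c_0\le1/(2\pi)$. No smoothness of $\eta$ is required. Until Section 5, $m\ge2$ is fixed.

Let $T_j$ be the Chebyshev polynomials. Fix $A>0$, $b>0$, $v_0\ge3A$ and $0<\gamma\le1$, and put
$$
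a(j)=bj^\gamma,\qquad w_0=A,\qquad w_j=Aj^{-2}e^{-a(j)}\quad(j\ge1).
$$
The class of variance functions is
$$
\mathcal G=\Big\{g=\sum_{j\ge0}g_jT_j:\ |g_0-v_0|\le w_0,\ |g_j|\le w_j\text{ for }j\ge1\Big\}. \tag{2}
$$
Its members lie between $A/3$ and $2v_0$. They are analytic if $\gamma=1$, and of Gevrey order $1/\gamma$ otherwise. Let $\Pi$ be the distribution under which the coefficients are independent and uniform on their ranges. 'Almost every' refers to $\Pi$.

Let $\mu$ be the arcsine distribution on $[-1,1]$. For an estimator $\hat g$ and $s>0$, define
$$
\mathcal R_n(\hat g,g,s)=\sup_{\eta\in\mathcal E}E_{g,\eta}\,\mu\{x:|\hat g(x)-g(x)|>n^{-s}\}. \tag{3}
$$
This risk tends to 0 when the error is at most $n^{-s}$ outside a vanishing fraction of the interval. Lebesgue measure could be used in place of $\mu$ without changing that property.

Two familiar formulations give no positive exponent. The first takes the worst case over $\mathcal G$. The second treats $g$ only as the regression of the variance on the mean.

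**Proposition 1.** Let $0<\gamma\le1$ and $s>0$.

- (a) In model (1), $\liminf_n\inf_{\hat g}\sup_{g\in\mathcal G}\mathcal R_n(\hat g,g,s)\ge\frac12$.
- (b) Replace $g(X_i)$ in model (1) by a variable $V_i$ that takes the two values $v_0\pm A(1+\pi^2/6)$ and satisfies $E(V_i\mid X_i)=g(X_i)$. Then $\liminf_n\inf_{\hat g}\int\mathcal R_n(\hat g,g,s)\,d\Pi(g)\ge\frac12$.

A faster method must therefore exploit the exact relationship between variance and mean, and it cannot be uniformly fast over $\mathcal G$.

## 3. The moment estimator

Let $\bar Y_i$ and $S_i$ be the sample mean and variance of gene $i$. They are independent given $X_i$, and $E(S_i^k\mid X_i)=\chi_k\,g(X_i)^k$, where $\chi_k=\prod_{l=0}^{k-1}\{1+2l/(m-1)\}$. By the usual identity for Hermite polynomials,
$$
Z_{i,jk}=\sum_{0\le l\le j/2}\frac{j!}{l!\,(j-2l)!}\Big(-\frac1{2m}\Big)^l\,\bar Y_i^{\,j-2l}\,\frac{S_i^{k+l}}{\chi_{k+l}} \tag{4}
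$$
has conditional mean $X_i^jg(X_i)^k$. The estimator is constructed as follows.

*Step 1:* put $d=\lfloor\log n/(\log\log n)^2\rfloor$ and compute $\bar Z_{jk}=n^{-1}\sum_iZ_{i,jk}$ for $j+k\le d$.

*Step 2:* for $(\tilde g,\tilde\eta)\in\mathcal G\times\mathcal E$, let
$$
Q(\tilde g,\tilde\eta)=\max_{j+k\le d}\Big|\bar Z_{jk}-\int x^j\tilde g(x)^k\,d\tilde\eta(x)\Big|.
$$

*Step 3:* let $(\hat g,\hat\eta)$ minimize $Q$.

A measurable minimizer exists because $Q$ is continuous and $\mathcal G\times\mathcal E$ is compact in the uniform and weak topologies. Define
$$
r(\gamma)=\Bigg[1+\sum_{p\ge2}\Big\{\frac6{p(p+1)}\Big\}^\gamma\Bigg]^{-1}. \tag{5}
$$
For $\gamma=1,0.9,0.75,0.6$ its values are $\frac14$ and approximately $0.22$, $0.16$ and $0.07$. For $\gamma\le\frac12$ the series diverges, and we put $r(\gamma)=0$.

**Theorem 1.** In model (1), let $m\ge2$ be fixed and $\frac12<\gamma\le1$. For almost every $g\in\mathcal G$ and every $0<s<r(\gamma)$,
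$$
\mathcal R_n(\hat g,g,s)\to0.
$$
If $\gamma>\frac34$, then also $\sup_{\eta\in\mathcal E}\mathrm{pr}_{g,\eta}(\|\hat g-g\|_\infty>n^{-s})\to0$.

*Proof.* See Appendices A.1–A.5.

*Remark 1.* Valid inference does not require knowing whether $g$ is exceptional. Put
$$
\delta_n^2=n^{-1}\sum_{j+k\le d}\sup E(Z_{1,jk}^2),
$$
the supremum being over normal samples with mean in $[-1,1]$ and variance at most $2v_0$. Then $E\{Q(g,\eta)^2\}\le\delta_n^2$. Hence
$$
\{\tilde g\in\mathcal G:\ \min_{\tilde\eta}Q(\tilde g,\tilde\eta)\le\alpha^{-1/2}\delta_n\}
$$
has coverage at least $1-\alpha$ for all $(g,\eta)\in\mathcal G\times\mathcal E$, in finite samples. The proof of theorem 1 applies simultaneously to all members of this set.

*Remark 2.* If $g\in\mathcal G$ is a polynomial, as in the models of Wang *et al.* (2009), then $\{v-g(x)\}^2$ has fixed degree. Comparing its moments under the fitted and true models gives $\int(\hat g-g)^2dx=O_p(\delta_n)$, where $\delta_n=n^{-1/2+o(1)}$. So the first conclusion of theorem 1 also holds at every such $g$.

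## 4. Optimality of the exponent

### 4.1. The lower bound

**Theorem 2.** In model (1), let $m\ge2$ be fixed, $0<\gamma\le1$ and $s>r(\gamma)$. Then
$$
\liminf_{n\to\infty}\ \inf_{\hat g}\int\mathcal R_n(\hat g,g,s)\,d\Pi(g)>0, \tag{6}
$$
where the infimum is over all estimators. In particular, no sequence of estimators has $\mathcal R_n(\hat g,g,s)\to0$ for almost every $g$.

*Proof.* See Appendix A.6.

### 4.2. The origin of the series

The following informal account may help in reading the proofs. Suppose that the curve has been located within a band of width about $e^{-a(L)}$, and let $y$ be the vertical co-ordinate, scaled to that width. A typical curve oscillates across the band at frequency $L$, so $y$ is about as hard to resolve as $T_L(x)$. The functions $T_j(x)y^k$ therefore become accessible in the order of $j+kL$.

We show that the first $tL$ of them, apart from a subspace of dimension $o(L)$, can be reproduced on the band by polynomials of degree $O(\sqrt L)$. The coefficients of these polynomials have size about $\exp\{\kappa(t)a(L)\}$, where
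$$
\kappa(t)=\frac12\sum_{p\ge1}\min(1,t/t_p)^\gamma,\qquad t_p=\frac{p(p+1)}2. \tag{7}
$$
To narrow the band we need $y^2$, which is reached after $2L$ functions $T_j$ and $L$ functions $T_jy$. Sampling error permits coefficients of size $n^{1/2}$. The final width is thus $n^{-1/\{2\kappa(3)\}}$, and $1/\{2\kappa(3)\}=r(\gamma)$.

## 5. Errors that are not normal

Suppose now only that, given $X_i=x$, the replicates are independent draws from a distribution with mean $x$, variance $g(x)$ and fourth moment at most $K_4$. Here $K_4\ge3(1+2v_0)^2$ is fixed. The distribution is unknown, and its shape may depend on $x$. The supremum in equation (3) is extended over these distributions, and $m$ may depend on $n$.

In step 1 we reduce $d$ to $\lfloor m/2\rfloor$ if necessary, and replace statistic (4) by
$$
Z_{i,jk}=\prod_{l=1}^{j}Y_{i,l}\ \prod_{l=1}^{k}\tfrac12(Y_{i,j+2l-1}-Y_{i,j+2l})^2. \tag{8}
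$$

**Theorem 3.** In this enlarged model, let $\frac12<\gamma\le1$.

- (a) If $m/(\log n)^{1/(2\gamma)}\to\infty$, the conclusions of theorem 1 hold. If also $m=o(\log n)$, the conclusion of theorem 2 holds, so the optimal exponent is again $r(\gamma)$.
- (b) If $m/(\log n)^{1/(2\gamma)}\to0$, then inequality (6) holds for every $s>0$.

*Proof.* See Appendix A.7.

For analytic functions, the normality assumption thus takes the place of a number of replicates of order $\sqrt{\log n}$.

## 6. Discussion

For the classes (2), the worst case is a poor guide to the typical case. The minimax exponent is 0, whereas duplicates suffice to reach the exponent $r(\gamma)$ at almost every function. By proposition 1(b), the gain rests on the assumption that the variance is exactly a function of the mean.

The results are asymptotic. The $o(1)$ terms in our bounds decrease slowly, the minimization in step 3 is not convex, and we make no claim about performance at realistic sample sizes. We have not determined the typical rate when $\gamma\le\frac12$, beyond showing that it is not a power of $n$. Nor do we know whether the uniform bound in theorem 1 extends to $\frac12<\gamma\le\frac34$.

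## Appendix A: Theoretical results

The letters $C$ and $c$ denote positive constants. They may depend on the constants defining the model and on the fixed numbers $s$, $t$ and $\epsilon$ below. In Appendices A.1–A.5 we assume that $\gamma>\frac12$. Then $\kappa$ is finite, continuous and strictly increasing, with $\kappa(0)=0$.

### A.1. Notation and a counting inequality

Write $g_{\le L}=\sum_{j\le L}g_jT_j$ and
$$
\rho_L=A\sum_{j>L}j^{-2},\qquad \tau_L=\rho_Le^{-a(L)},\qquad \alpha_L=a(L+1)-a(L).
$$
Then $|g-g_{\le L}|\le\tau_L$, the sequence $\alpha_L$ is non-increasing, and $L\alpha_L\sim\gamma a(L)$.

A *cell* is a pair $(j,k)$ of non-negative integers. For a finite set $I$ of cells, let $\Sigma_l(I)=\sum_I(j+kl)$. The *band coefficients* of a function $F(x,v)$ at level $L$ are defined by
$$
F\{x,g_{\le L}(x)+\tau_Ly\}=\sum_{j,k}F_{jk}T_j(x)y^k.
$$
Given $R$ functions and a set $I$ of $R$ cells, let $D_I$ be the determinant of their band coefficients on $I$.

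For real $R,l>0$, let $z=z(R,l)$ solve $\sum_{k\ge0}(z-kl)_+=R$, and put
$$
M(R,l)=\sum_kk(z-kl)_+,\qquad U(R,l)=Rz-\tfrac12\sum_k(z-kl)_+^2.
$$
When $t_pl<R<t_{p+1}l$, exactly the terms $k=0,\dots,p$ are active, so $\partial M/\partial R=p/2$. Also $\partial U/\partial l=M$ and $U(R,0+)=0$. Hence
$$
M(R,l)=\tfrac12\sum_{p\ge1}(R-t_pl)_+\le R^{3/2}l^{-1/2},\qquad U(R,L)=\int_0^LM(R,l)\,dl.
$$
Define
$$
\Lambda_L(R)=\int_0^La'(l)M(R,l)\,dl.
$$
This function is convex in $R$, with
$$
\Lambda_L'(R)=\kappa(R/L)\,a(L). \tag{9}
$$
Since $\sum_{j\ge0}(h-j)_+\le h^2/2+h$ for $h\ge0$, every set $I$ of $R$ cells satisfies
$$
\Sigma_l(I)\ \ge\ Rz-\sum_I(z-j-kl)_+\ \ge\ U(R,l)-R+\sum_{(j,k)\notin I}(z-j-kl)_+. \tag{10}
$$

### A.2. An upper bound for all minors

For $F=\sum f_{jk}T_j(x)(v-g_0)^k$, let $\|F\|_*=\sum|f_{jk}|e^{bj}\rho_0^k$.

**Lemma 1.** For every $g\in\mathcal G$, all integers $L,R\ge1$ and any functions $F_1,\dots,F_R$,
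$$
\sum_{|I|=R}|D_I|\exp[\alpha_L\{\Sigma_L(I)-U(R,L)\}]\le\exp\{-\Lambda_L(R)+CR^{3/2}\}\prod_i\|F_i\|_*.
$$
The same bound, with a larger $C$, holds for $\sum_I|D_I|$.

*Proof.* Put $\beta_l=a(l)-l\alpha_l$. At stage $l$, expand the functions in the basis $T_j(x)y^k$ with $y=v-g_{\le l}(x)$, and give cell $(j,k)$ the weight $e^{\alpha_lj}(\rho_le^{-\beta_l})^k$. Let $W_l$ be the sum of the absolute $R\times R$ minors of the weighted coefficients.

The sum of the absolute maximal minors of a matrix is at most the product of the $\ell^1$-norms of its columns. So $W_0\le\prod_i\|F_i\|_*$. By the Cauchy–Binet formula, the same fact shows that an $\ell^1$-contraction cannot increase such a sum.

Passing from stage $l-1$ to stage $l$ substitutes $y+g_lT_l$ for $y$. First measure the result with the intermediate weights $e^{\alpha_{l-1}j}(\rho_le^{-\beta_{l-1}})^k$. This weighted $\ell^1$-norm is submultiplicative, because $2T_jT_{j'}=T_{j+j'}+T_{|j-j'|}$. Since $\beta_{l-1}=a(l)-l\alpha_{l-1}$, the norm of $y+g_lT_l$ is at most
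$$
(\rho_l+Al^{-2})e^{-\beta_{l-1}}=\rho_{l-1}e^{-\beta_{l-1}}.
$$
The substitution is therefore a contraction. Changing to the weights of stage $l$ then multiplies cell $(j,k)$ by $\exp\{-(\alpha_{l-1}-\alpha_l)(j+kl)\}$. By inequality (10),
$$
W_l\le W_{l-1}\exp[-(\alpha_{l-1}-\alpha_l)\{U(R,l)-R\}].
$$
Now $W_L=\sum_I|D_I|e^{\alpha_L\Sigma_L(I)}$. Summation by parts and monotonicity give
$$
\sum_{l=1}^L(\alpha_{l-1}-\alpha_l)U(R,l)+\alpha_LU(R,L)
=\sum_{l=1}^L\alpha_{l-1}\int_{l-1}^lM
\ge\int_1^La'M\ge\Lambda_L(R)-CR^{3/2}.
$$
The last inequality uses $\gamma>\frac12$. This proves the first claim, and the second follows from inequality (10). ∎

### A.3. A minor that attains the bound

Let $I_0$ consist of the first $R$ cells in increasing order of $j+k$, with ties broken in favour of smaller $k$. Let $\mathcal V_R$ be the space with basis $T_j(x)v^k$, $(j,k)\in I_0$. Its elements have degree at most $2\sqrt R$.

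Construct $I_l$ from $I_{l-1}$ by *sliding*: on each line $j+kl=\text{constant}$, replace the cells of $I_{l-1}$ by the same number of cells with the smallest values of $k$. Put $H_l=\sum_{I_l}k$.

**Lemma 2.** Let $L\ge2$.

- (a) Row $k$ of $I_l$ has the form $\{0\le j<\ell_k\}$, and $\ell_{k-1}\ge\ell_k+l$ whenever $k\ge1$ and $\ell_k>0$.
- (b) $H_l\le M(R,l)$ for $l\ge1$, and $\Sigma_L(I_L)\le U(R,L)+CR^{3/2}$.
- (c) For the basis of $\mathcal V_R$, the minor $D_{I_L}$ is a polynomial of degree at most $2R^{3/2}$ in $\xi_l=g_l/w_l$, $1\le l\le L$. One of its coefficients has modulus at least $\exp\{-\Lambda_L(R)-CR^{3/2}\log L\}$.

*Proof.* (a) By construction, $(j,k)\in I_l$ with $k\ge1$ implies $(j+l,k-1)\in I_l$. This also holds for $l=0$. It remains to show, by induction, that $I_l$ is closed under decreasing $j$.

Decreasing $j$ by 1 maps the cells of $I_{l-1}$ on the line $j+kl=i$ injectively to those on line $i-1$. The only possible exception is the cell $(0,i/l)$. Suppose that this cell is present and that line $i$ is not full. Then the line contains a cell $(j,k)\in I_{l-1}$, $k\ge1$, with $(j+l,k-1)\notin I_{l-1}$. The cell $(j+l-1,k-1)$ belongs to $I_{l-1}$, lies on line $i-1$ and is not in the image of the map.

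Thus either line $i-1$ has at least as many cells as line $i$, or both lines are full. In each case the required closure holds after sliding.

(b) Both $\ell_k$ and $(z-kl)_+$ sum to $R$. By part (a), if $\ell_k>(z-kl)_+$ for some $k$, the same holds for all smaller $k$. Hence $\sum k\ell_k\le M(R,l)$.

Sliding preserves $\Sigma_l$, so $\Sigma_l(I_l)=\Sigma_{l-1}(I_{l-1})+H_{l-1}$. Since $\Sigma_0(I_0)+H_0\le2R^{3/2}$, summation gives the second assertion.

(c) The shift of $v$ by $g_0$ acts on $\mathcal V_R$ with determinant 1. Apart from the factor $\tau_L^{H_L}$, the minor therefore arises from the successive substitutions $y\mapsto y+g_lT_l$.

In the $l$th substitution, the entry from $(j,k)$ to $(j',k')$ is a constant times $g_l^{k-k'}$. It vanishes unless $k'\le k$ and $j'+k'l\le j+kl$. When the last inequality is an equality, the constant is
$$
\binom k{k'}2^{k'-k}\frac{\nu_j}{\nu_{j'}},\qquad \nu_0=1,\quad\nu_j=\tfrac12\ \ (j\ge1).
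$$
Expand by the Cauchy–Binet formula over chains $I_0=I_0',I_1',\dots,I_L'=I_L$. Consider the monomial $\prod_lg_l^{e_l}$, where $e_l=H_{l-1}-H_l$.

A chain that contributes to this monomial has $\sum_{I_l'}k=H_l$ for all $l$. At step $l$ its sum of $j$-co-ordinates increases by at most $le_l$. The sliding chain has the same end points and achieves equality at every step. Every contributing chain must therefore do so too, which forces each cell to stay on its line. Sliding is the unique rearrangement along lines that minimizes $\sum k$, so $I_l'=I_l$ by induction.

For this single chain, each line contributes a determinant of binomial coefficients $\binom{k_i}{k'}$, with distinct $k_i$ and $k'=0,1,\dots$. It is a non-zero integer, by Vandermonde's formula. The factors $\nu_j$ telescope. So the monomial has coefficient of modulus at least $2^{-R-H_0}\tau_L^{H_L}$. Finally, part (b) gives
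$$
\sum_{l=1}^Le_la(l)+H_La(L)=\sum_{l=0}^{L-1}\alpha_lH_l\le\Lambda_L(R)+CR^{3/2}.
$$
The factors $Al^{-2}$ and $\rho_L$ contribute $\exp\{O(H_0\log L)\}$. ∎

We next use the inequality of Brudnyi and Ganzburg (1973). If $p$ is a polynomial of degree at most $D$, $K\subset\mathbb R^N$ is a convex body and $B\subset K$ has positive volume, then
$$
\sup_K|p|\le(4N|K|/|B|)^D\sup_B|p|.
$$
For $K=[-1,1]^N$, repeated use of Markov's inequality for derivatives bounds any coefficient $p_*$ of $p$ by $D^{2D}\sup_K|p|$. So, for $\xi$ uniform on this cube and $0<h<1$,
$$
\mathrm{pr}\big[|p(\xi)|<|p_*|\{h/(4ND^2)\}^D\big]\le h. \tag{11}
$$
Take $h=L^{-3}$ and apply the Borel–Cantelli lemma. For almost every $g$, all sufficiently large $L$ and all $R\le5L$,
$$
|D_{I_L}|\ge\exp\{-\Lambda_L(R)-CL^{3/2}\log L\}. \tag{12}
$$
We call such a function $g$ *regular*.

### A.4. Polynomials that measure distance from the curve

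Let $\|P\|$ be the sum of the absolute monomial coefficients of $P$, and let $\|u\|_2$ be the norm in $L^2(\mu)$. Fix $0<\epsilon<\frac14$, set $t_0=0$, and write
$$
\theta_L=L^{1/2-\gamma}\log^2L,\qquad \omega=\exp\{-\epsilon a(L)/10\}.
$$

**Lemma 3.** Let $g$ be regular and $L$ large. The polynomials $u(x)$ of degree at most $\epsilon L/2$ have a subspace of codimension at most $CL\theta_L$ with the following property. There are linear maps $u\mapsto P_q$ on it, $q=0,1,2$, such that $P_q(x,v)$ has degree at most $C\sqrt L$ and, when $\|u\|_2=1$,
$$
\|P_q\|\le\exp\{\kappa(t_q+7\epsilon)a(L)\}, \tag{13}
$$
$$
\Big|P_q(x,v)-\Big\{\frac{v-g(x)}{\tau_L}\Big\}^qu(x)\Big|\le\omega\qquad\text{for }|x|\le1,\ |v-g(x)|\le\tau_L. \tag{14}
$$

*Proof.* We treat each $q$ separately and intersect the three subspaces. Take $R=\lceil\{t_q+2(q+1)\epsilon\}L\rceil$, so that $z(R,L)\ge(q+2\epsilon)L$.

Let $\mathbf A$ be the matrix of band coefficients of the basis of $\mathcal V_R$, with rows indexed by cells. Let $\mathbf W$ be diagonal with entries $e^{\alpha_L(j+kL)}$. A star denotes restriction to the cells of $I_L$, and $|\cdot|$ is the Euclidean norm. Given a vector $f$ supported on $j+kL\le(q+\epsilon)L$, let $P\in\mathcal V_R$ have co-ordinates $\mathbf A_*^{-1}f_*$. Its band coefficients equal $f$ on $I_L$. We impose three sets of linear conditions on $f$.

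(i) Put $\mathbf B=\mathbf{WA}(\mathbf W_*\mathbf A_*)^{-1}$. It contains an identity block, so its singular values are at least 1. Their product is at most $\exp(CL^{3/2}\log L)$, by lemma 1 and inequalities (10) and (12). At most $CL\theta_L$ of them therefore exceed $e^{\epsilon\alpha_LL/4}$. Require $\mathbf W_*f_*$ to be orthogonal to the corresponding right singular vectors. Then, for every cell,
$$
|P_{jk}|\le\exp[\alpha_L\{(q+5\epsilon/4)L-j-kL\}]\,|f|.
$$

(ii) By inequality (10) and lemma 2(b), only $O(\sqrt L)$ cells with $j+kL\le(q+3\epsilon/2)L$ lie outside $I_L$. Require $P_{jk}=f_{jk}$ on these also. Summing the preceding bound over the remaining cells gives, for $|y|\le2$,
$$
\Big|\sum(P_{jk}-f_{jk})T_j(x)y^k\Big|\le CLe^{-\epsilon\alpha_LL/4}|f|\le e^{-\epsilon a(L)/8}|f|. \tag{15}
$$

(iii) Let $\sigma_1\ge\dots\ge\sigma_R$ be the singular values of $\mathbf A_*$, and put $i=\lceil L\theta_L\rceil$. An element of $\mathcal V_R$ with unit co-ordinate vector has both $\|\cdot\|_*$ and $\|\cdot\|$ at most $e^{C\sqrt L}$. Lemma 1, applied to the leading right singular vectors, gives
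$$
\sigma_1\cdots\sigma_{R-i}\le\exp\{-\Lambda_L(R-i)+CL^{3/2}\}.
$$
Together with expressions (9) and (12), this yields
$$
\sigma_{R-i+1}\ge\exp[-\kappa(R/L)a(L)-o\{a(L)\}].
$$
Require $f_*$ to be orthogonal to the last $i$ left singular vectors. Then $\|P\|\le\exp[\{\kappa(R/L)+o(1)\}a(L)]\,|f|$.

Now let $h=(g-g_{\le L})/\tau_L$, and let $h_1$ retain its Chebyshev terms of degree at most $(1+\epsilon/4)L$. The absolute coefficients of $h$ sum to at most 1, and
$$
|h-h_1|\le\exp[a(L)-a\{(1+\epsilon/4)L\}]\le e^{-\epsilon a(L)/9}.
$$
Take $f$ to be the coefficient vector of $(y-h_1)^qu$. It has the required support and is linear in $u$, with $|f|\le C\sqrt L\|u\|_2$.

Since $R/L\le t_q+6\epsilon+o(1)$, condition (iii) gives bound (13). In the region of bound (14) we have $y-h=\{v-g(x)\}/\tau_L$ and $|y|\le2$, so that bound follows from inequality (15). ∎

### A.5. Proof of theorem 1

**Lemma 4.** Let $g$ be regular, $0<s<r(\gamma)$, $\delta=n^{-1/2+o(1)}$ and $d/(\log n)^{1/(2\gamma)}\to\infty$. Consider all $\tilde g\in\mathcal G$ and $\eta,\tilde\eta\in\mathcal E$ for which
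$$
\Big|\int P(x,\tilde g)\,d\tilde\eta-\int P(x,g)\,d\eta\Big|\le\delta\|P\|\qquad\text{whenever }\deg P\le d. \tag{16}
$$
Uniformly over these, $\mu(|\tilde g-g|>n^{-s})\to0$. If $\gamma>\frac34$, then $\|\tilde g-g\|_\infty\le n^{-s}$ for all large $n$.

*Proof.* Let $B_L=\{x:|\tilde g-g|>\tau_L\}$, and let $L^*$ be the first $L$ with $\tau_L\le n^{-s}$. Then $a(L^*)\sim s\log n$. Choose $\epsilon$ so that
$$
s\{\kappa(3+7\epsilon)+\kappa(7\epsilon)+\epsilon\}<\tfrac12.
$$
For the polynomials of lemma 3, and large $n$, we then have
$$
\delta\|P_2P_0\|\le\omega\quad(L\le L^*),\qquad \delta\|P_1^2\|\le\omega\quad(L\le c_1L^*),
$$
for some $c_1>0$. Both products have degree at most $d$. We bound $\mu(B_L)$ by induction on $L$.

*Starting the induction.* Put $L_0=\lfloor\log\log n\rfloor$ and $L_1=L_0^2$. Inequality (16) with $P=(v-g_{\le L_1})^2$ gives
$$
\int(\tilde g_{\le L_1}-g_{\le L_1})^2dx\le C\tau_{L_1}^2.
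$$
The supremum of a polynomial of degree $L_1$ is at most $CL_1$ times its $L^2(dx)$-norm. Hence $\|\tilde g-g\|_\infty\le CL_1\tau_{L_1}\le\tau_{L_0}$, and $B_{L_0}$ is empty.

*An integral bound at level $L$.* Put $\Delta=(\tilde g-g)/\tau_L$. Let $\psi=\theta_L$ if $L\le c_1L^*$, and $\psi=\theta_L+\mu(B_L)$ otherwise. We claim that
$$
\int_{B_L^c}\Delta^2u^2\,d\tilde\eta\le CL\omega \tag{17}
$$
for all unit vectors $u$ in a subspace of codimension at most $CL\psi$ of the polynomials of degree at most $\epsilon L/2$.

If $L\le c_1L^*$, apply inequality (16) to $P_1^2$. It is non-negative everywhere and at most $\omega^2$ on the graph of $g$. Off $B_L$ we have $\Delta^2u^2\le2P_1(x,\tilde g)^2+2\omega^2$, which proves the claim.

For larger $L$ we use $P_2P_0$, and must also control it on $B_L$. Consider
$$
G_0=P_0(x,\tilde g)-u,\qquad G_1=P_2(x,\tilde g)-\Delta^2u,\qquad G_2=\Delta^2u.
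$$
These functions are linear in $u$. Off $B_L$ they are bounded by $\omega$, $\omega$ and 1 respectively. The norm $\sum_j|f_j|e^{a(j)}$ on Chebyshev series is submultiplicative and bounded on $\mathcal G$. In this norm $\Delta$ and the $G_i$ are at most $e^{Ca(L)}$. They are therefore within $\omega$ of their truncations at some degree $N=O(L)$.

On the polynomials of degree at most $N$, the quadratic form $\int_{B_L}f^2d\mu$ has trace at most $2(N+1)\mu(B_L)$. At most $4(N+1)\mu(B_L)$ of its eigenvalues exceed $\frac12$. For $f$ orthogonal to the corresponding eigenvectors,
$$
\|f\|_\infty^2\le2(N+1)\|f\|_2^2\le4(N+1)\sup_{B_L^c}f^2.
$$
Impose this orthogonality on the three truncations. Then, on the whole interval, $|G_0|+|G_1|\le C\sqrt L\omega$ and $|G_2|+|u|\le C\sqrt L$. Consequently
$$
(P_2P_0)(x,\tilde g)=(G_2+G_1)(u+G_0)=\Delta^2u^2+O(L\omega).
$$
On the graph of $g$, bound (14) gives $|P_2P_0|\le C\sqrt L\omega$. Inequality (16) now proves claim (17).

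*Passing to the next level.* Let $N_1=\lfloor\epsilon L/2\rfloor$. Since $T_{2j}=2T_j^2-1$, we have $T_j^2+T_{2j}^2\ge\frac14$. So the squares of any orthonormal basis of the polynomials of degree at most $N_1$ sum to
$$
1+2\sum_{j=1}^{N_1}T_j^2\ge N_1/8.
$$
Choose a basis that is adapted to the subspace in claim (17). The squares of the complementary basis elements have total integral at most $CL\psi$. Hence the squares of the basis elements in the subspace sum to at least 1 outside a set of $\mu$-measure $C\psi$.

Sum inequality (17) over these elements. Using $\tilde\eta(dx)\ge c_0dx$ and $\mu(B)\le C|B|^{1/2}$, we obtain
$$
\mu(|\Delta|>\omega^{1/4})\le\mu(B_L)+C\psi. \tag{18}
$$
If $L<L'\le(1+\epsilon/50)L$, then $\tau_{L'}/\tau_L\ge c\,\omega^{1/5}$. Thus $\mu(B_{L'})\le\mu(B_L)+C\psi$.

Proceed geometrically from $L_0$ to $L^*$. Up to $c_1L^*$ the increments $C\theta_L$ sum to $o(1)$. A bounded number of steps remain, and each multiplies the bound by at most a constant and adds $o(1)$. So $\mu(B_{L^*})\to0$.

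*The case $\gamma>\frac34$.* The trigonometric Remez inequality (Borwein and Erdélyi (1995), section 5.1) states that a polynomial of degree $N$ that is bounded by 1 off a set $B$ with $\mu(B)\le\frac14$ is bounded by $\exp\{CN\mu(B)\}$ on $[-1,1]$. Suppose that $B_L$ is empty. Applying this inequality and bound (18) to the truncation of $\Delta$ gives
$$
\|\Delta\|_\infty\le3\omega^{1/4}\exp(CL\theta_L).
$$
Since $L\theta_L=o\{a(L)\}$ when $\gamma>\frac34$, the set $B_{L'}$ is empty too. ∎

To finish the proof of theorem 1, note that statistic (4) has second moment at most $(Cd)^{Cd}$, uniformly in $m\ge2$. So $\delta_n=n^{-1/2+o(1)}$. With probability at least $1-(\log n)^{-2}$,
$$
Q(\hat g,\hat\eta)\le Q(g,\eta)\le\delta_n\log n.
$$
On this event inequality (16) holds for $(\hat g,\hat\eta)$ with $\delta=2\delta_n\log n$, and lemma 4 applies. ∎

### A.6. Proof of theorem 2

*Reduction to clusters.* Suppose that, for some estimators, the integrated risk tends to 0 along a subsequence. Let $N$ be the first integer with $\tau_N\le n^{-2-s}$, so that $N\asymp(\log n)^{1/\gamma}$. Replacing $g$ by $g_{\le N}$ changes the law of the data by $o(1)$ in total variation.

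Let $\vartheta=(g_0,\dots,g_N,\zeta)$ be uniform on a box, where $\zeta$ indexes distributions $\eta_\zeta\in\mathcal E$ that are chosen below. Let $p_\vartheta$ be the density of the replicates of one gene. By Markov's inequality, there are $\psi_n\to0$ and a set $\mathcal S$ of parameters with probability tending to 1, such that
$$
\mathrm{pr}_\vartheta\{\mu(|\hat g-g_{\le N}|>2n^{-s})\le\psi_n\}\ge\tfrac34\qquad(\vartheta\in\mathcal S).
$$
Call a set of parameters a *cluster* if the corresponding laws of the data have pairwise total variation distance less than $\frac12$.

**Lemma 5.** The vectors $(g_0,\dots,g_N)$ that arise from the intersection of $\mathcal S$ with a cluster can be covered by $\exp\{o(N\log n)\}$ cubes of side $Cn^{-s}$.

*Proof.* For two such parameters, the two events in the last display intersect. The difference $f$ of their variance functions is therefore a bounded polynomial of degree at most $N$, with $\mu(|f|>4n^{-s})\le2\psi_n$.

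By averaging, some grid of $2N+1$ equally spaced angles $\varphi$ has at most $2\psi_n(2N+1)$ points with $|f(\cos\varphi)|>4n^{-s}$. Round the origin of the grid to a multiple of $n^{-2s}$. By Bernstein's inequality, this changes the values by at most $n^{-s}$.

Record the origin, the exceptional points, and the values at those points to precision $n^{-s}$. There are $\exp\{o(N\log n)\}$ records. By discrete Fourier inversion, each determines the coefficients of $f$ to within $Cn^{-s}$. ∎

Let $\phi_{x,v}$ be the joint density of $m$ independent $N(x,v)$ variables.

*The case $\gamma\le\frac12$.* Take $\eta_\zeta=\mu$. The map $(x,v)\mapsto\phi_{x,v}$ is holomorphic into $L^1$ on $\mathbb C\times\{\mathrm{Re}\,v>0\}$. Also $|g-v_0|\le A+\rho_0<v_0$. By Cauchy's estimates, the term in $T_j(x)(v-v_0)^k$ contributes at most $C_Ke^{-Kj-ck}$ to $p_\vartheta$ in $L^1$, for every $K$.

To accuracy $n^{-2}$, the density $p_\vartheta$ is therefore determined by $o(\log^2n)$ bounded numbers. So the parameter box is a union of $\exp\{o(\log^3n)\}$ clusters. By lemma 5, the part of $\mathcal S$ in any one cluster has probability at most
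$$
e^{o(N\log n)}\prod_{j\le N}\min(1,Cn^{-s}/w_j)\le e^{-cN\log n}. \tag{19}
$$
Since $N\log n\ge c\log^3n$, the probability of $\mathcal S$ tends to 0, which is a contradiction.

*The case $\gamma>\frac12$.* Choose $t\in(1,3)$ with $s_0=1/\{2\kappa(t)\}<s$. Choose $L$ with $a(L)\sim s_0\log n$, and put
$$
R=\lfloor tL\rfloor,\qquad \lambda=\Lambda_L'(R)\sim\tfrac12\log n,\qquad \Xi=R\lambda-\Lambda_L(R).
$$
By convexity, $\Xi=\max_{R'}\{R'\lambda-\Lambda_L(R')\}$.

Since $R<3L$, lemma 2(a) shows that $I_L$ has at most two rows. Their lengths satisfy $\ell_0+\ell_1=R$ and $\ell_1\le(t-1)L/2$. Take
$$
d\eta_\zeta=\Big(1+\sum_{j=1}^{\ell_0-1}\zeta_jT_j\Big)d\mu,\qquad |\zeta_j|\le\frac1{2R}.
$$
These distributions belong to $\mathcal E$.

Divide the range of each $g_j$, $j\le L$, into equal intervals of length between $w_L/2$ and $w_L$. This divides the parameter box into *blocks*. If $g^\circ\in\mathcal G$ is the polynomial of degree $L$ at the centre of a block, then $|g_{\le N}-g^\circ|\le2\tau_L$ throughout that block.

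*Step 1: each block is a union of $\exp\{\Xi+o(L\lambda)\}$ clusters.* Put $v_1=\max g^\circ-A/10$, and let $\mathbb H$ be the Hilbert space with squared norm $\int f^2/\phi_{0,v_1}$. The functions in $\mathcal G$ are uniformly Lipschitz, so $g_{\le N}\ge v_1+A/20$ on an interval of fixed length. Hence $p_\vartheta\ge c\,\phi_{0,v_1}$, and Hellinger distances are bounded by a multiple of distances in $\mathbb H$. For a suitable $\varrho=n^{-1/2-o(1)}$, any subset of the block whose densities have $\mathbb H$-diameter at most $\varrho$ is a cluster.

The map $\phi_{x,v}$ is holomorphic into $\mathbb H$ on $\mathbb C\times\{|v-v_1|<v_1\}$. This disc contains the disc $|v-g_0^\circ|\le1.7A$ with a margin of at least $A/10$, and $1.7A>\rho_0$. So, for every unit vector $e\in\mathbb H$, the function $F_e=\langle e,\phi_{x,v}\rangle$ has $\|F_e\|_*\le C$.

Let $\phi_{jk}\in\mathbb H$ be the band coefficients of $\phi$ around $g^\circ$. Lemma 1 with one function gives $\|\phi_{jk}\|_{\mathbb H}\le Ce^{-\alpha_L(j+kL)}$. Moreover,
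$$
p_\vartheta=\sum_{j,k}\phi_{jk}\int T_jy^k\,d\eta_\zeta,\qquad y=\frac{g_{\le N}-g^\circ}{\tau_L}\in[-2,2].
$$
Up to an error of $n^{-1}$, only $N'=O(L)$ cells are needed. The resulting densities lie in the image of a ball of radius $C\sqrt L$ under a fixed linear map from $\mathbb R^{N'}$ to $\mathbb H$.

Let $\sigma_i$ be the singular values of this map. Apply lemma 1 to the functions $F_e$ given by its leading left singular vectors. For all $R'\le N'$,
$$
\sigma_1\cdots\sigma_{R'}\le\exp\{-\Lambda_L(R')+o(L\lambda)\}.
$$
The number of sets of diameter $\varrho$ that are needed is therefore at most
$$
\prod_{i\le N'}(1+CL\sigma_i/\varrho)\le(CL)^{N'}\max_{R'\le N'}\prod_{i\le R'}\frac{\sigma_i}{\varrho}\le\exp\{\Xi+o(L\lambda)\}.
$$

*Step 2: these clusters are thin in $R-1$ co-ordinates.* Let $\Gamma(\vartheta)$ be the vector of integrals $\int P(x,g_{\le N})\,d\eta_\zeta$, where $P$ runs over the non-constant basis elements of $\mathcal V_R$. Its components are polynomials in $\vartheta$ of degree at most $C\sqrt R$. Let $J$ be its Jacobian determinant with respect to the $R-1$ co-ordinates
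$$
\vartheta'=(\zeta,g_0,\dots,g_{\ell_1-1}).
$$
Set $\zeta=0$ and $g_j=0$ for $j>L$. The entries of the Jacobian matrix become
$$
\int P(x,g_{\le L})T_j\,d\mu\qquad\text{and}\qquad\int\partial_vP(x,g_{\le L})T_j\,d\mu.
$$
Hence $\tau_L^{\ell_1}J$ reduces to $\pm2^{-i}D_{I_L}$ for some $i\le R$, and it contains the coefficient that was found in lemma 2(c), up to that factor. It has degree $O(L^{3/2})$ in $O(L)$ variables. By inequality (11), the event
$$
\mathcal J=\big[\tau_L^{\ell_1}|J|\ge\exp\{-\Lambda_L(R)-CL^{3/2}\log L\}\big]
$$
has probability tending to 1.

Each component of $\Gamma$ is the mean of a combination of statistics (4) whose second moment under $\phi_{0,v_1}$ is at most $\exp(C\sqrt R\log R)=e^{o(\lambda)}$. By the Cauchy–Schwarz inequality, it varies by at most $e^{-\lambda+o(\lambda)}$ on a cluster from step 1.

Fix all co-ordinates other than $\vartheta'$. By Bézout's theorem, a value of $\Gamma$ has at most $(C\sqrt R)^R$ preimages with $J\ne0$. The change-of-variables formula then shows that the section of the cluster within $\mathcal J$ has volume at most $\tau_L^{\ell_1}\exp\{-\Xi+o(L\lambda)\}$. The corresponding section of the block has volume at least $R^{-R}(w_L/2)^{\ell_1}$, and $w_L\ge c\tau_L/L$. So the section of the cluster within $\mathcal J$ has conditional probability at most
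$$
\exp\{-\Xi+o(L\lambda)\}.
$$

*Step 3: the remaining co-ordinates.* The co-ordinates $g_{\ell_1},\dots,g_L$ are not part of $\vartheta'$, and there are at least $(3-t)L/2$ of them. A section of a cluster can meet $\mathcal S$ only if they lie in the projection of one of the cubes in lemma 5. Since $w_L=n^{-s_0+o(1)}$, the probability of this, given the block, is at most
$$
e^{o(L\lambda)}(Cn^{-s}/w_L)^{(3-t)L/2}\le e^{-cL\lambda}.
$$
Multiply this by the bound in step 2 and sum over the clusters in step 1. The terms in $\Xi$ cancel. Thus $\mathcal S\cap\mathcal J$ has conditional probability at most $\exp\{-cL\lambda+o(L\lambda)\}$, uniformly over the blocks. This contradicts the fact that both events have probability tending to 1, and proves inequality (6).

The last assertion of the theorem follows by dominated convergence. ∎

### A.7. Proofs of proposition 1 and theorem 3

*Proof of proposition 1.* Take $\eta=\mu$ and write $\phi_{x,v}=\sum_jT_j(x)\phi_j(v)$. Since $\phi_{x,v}$ is entire in $x$, we have $\|\phi_j(v)\|_1\le C_Ke^{-Kj}$ for every $K$, uniformly over $A/3\le v\le2v_0$. We can therefore choose $k\to\infty$, with $k=o(\log n)$, such that
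$$
\sum_{j\ge k}\sup_v\|\phi_j(v)\|_1=o(1/n).
$$
For this choice, $w_k=n^{-o(1)}$.

For part (a), compare $g_\pm=v_0\pm w_kT_k$. With $x=\cos\varphi$, the function $\phi_j\{g_\pm(x)\}$ contains only frequencies that are multiples of $k$. So the terms with $1\le j<k$ integrate to 0. The terms with $j=0$ agree by symmetry. The two laws of the data thus have total variation distance $o(1)$, whereas $\mu(|g_+-g_-|>2n^{-s})\to1$. The two risks sum to at least $1-o(1)$.

For part (b), the density for one gene is affine in $g$. It depends on $g_k$ only through a bounded multiple of $\phi_k(v_+)-\phi_k(v_-)$, where $v_\pm$ are the two values of $V_i$. Reversing the sign of $g_k$ preserves $\Pi$ and changes the law of the data by $o(1)$. Also $|g_kT_k(x)|>n^{-s}$ with $(\Pi\times\mu)$-probability tending to 1. The same comparison completes the proof. ∎

*Proof of theorem 3.* (a) Statistic (8) has conditional mean $X_i^jg(X_i)^k$ and second moment at most $C^d$. The reduced value of $d$ still satisfies $d/(\log n)^{1/(2\gamma)}\to\infty$. Lemma 4 therefore gives the upper bound as before.

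For the lower bound use normal errors, which satisfy the fourth-moment condition. In Appendix A.6, the truncation error is $O(nm\tau_N)=o(1)$. The only other bounds that depend on $m$ become $p_\vartheta\ge c^m\phi_{0,v_1}$ and $\|F_e\|_*\le C^m$. When $m=o(\log n)$ these factors are $e^{o(\lambda)}$, and they are absorbed in the error terms of that proof.

(b) Take a fixed finite grid with end points $\pm(1+2v_0)^{1/2}$ and mesh at most $A^{1/2}$. For $|x|\le1$ and $A/3\le v\le2v_0$, the point $(x,x^2+v)$ lies in the convex hull of the points $(y,y^2)$ with $y$ in the grid. Triangulate this polygon. The barycentric co-ordinates define a distribution on the grid with mean $x$, variance $v$ and fourth moment at most $K_4$. Its probabilities are continuous and piecewise affine in $(x,x^2+v)$.

Use these distributions, with $\eta=\mu$. On each of finitely many pieces, the joint probabilities of $m$ replicates are polynomials in $(x,v)$ of degree at most $2m$. The law of one gene therefore lies in a fixed linear space of dimension $O(m^2)$. Covering the unit $L^1$-ball of that space at scale $n^{-2}$ gives
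$$
\exp\{O(m^2\log n)\}=\exp\{o(N\log n)\}
$$
clusters. The reduction in Appendix A.6, lemma 5 and bound (19) apply unchanged, and give the same contradiction for every $s>0$. ∎
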